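# Shallow Invariant and Equivariant Graph Neural Networks Are Determined by Small Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-hidden-layer Graph Neural Networks (GNNs) of Keriven and Peyré use the same parameters on graphs of every size. If the order of their hidden tensors is unrestricted, they can approximate any continuous invariant or equivariant function on several sizes at once. We ask how far the different sizes remain independent when the order is at most $k$. Our main result is that two such networks which agree on all weighted graphs with at most $2k+1$ nodes agree on *all* graphs, whatever their widths, weights and non-linearities. An error $\varepsilon$ on these small graphs grows to at most $O(n^k\varepsilon)$ on $n$ nodes. Both the threshold and the exponent are optimal. For inputs of order $d$ and outputs of order $\ell$, the exact threshold is $\max(2k+1,k+d,k+\ell)$. The proof takes a graph apart into edges and rests on a new vanishing lemma for the ways of reassembling them. The same method characterizes, by explicit finite-difference identities, the functions that networks of order $k$ can approximate.

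## 1 Introduction

A GNN can be evaluated on graphs much larger than those it was trained on. Whether the training sizes say anything about the result depends on the architecture.

Keriven and Peyré (2019) study networks made of an equivariant linear layer with tensor values, a pointwise non-linearity, and a linear output layer. A distinctive feature of their theorems is that one network handles all sizes $n\le n_{\max}$, although the targets at different sizes may be unrelated. This uses hidden tensors of unbounded order. We ask the converse question: *once the order is fixed, is there a size beyond which the network has no freedom left?*

Counting parameters does not answer this, since the width is unbounded. We show that such a size exists, and we compute it.

**Outline and contribution.** Section 2 contains the main result (Theorem 1), which gives the exact threshold and the optimal growth of errors. For the orders $k=1,2,3$ tested by Keriven and Peyré, the thresholds are $3$, $5$ and $7$ nodes. Section 3 identifies the functions that these networks approximate, at one size (Theorem 2) and over all sizes (Theorem 3). This addresses, for their architecture, the question on bounded orders with which their paper ends. Section 4 gives the exact order needed to count homomorphisms. The lemmas are proved in the appendices.

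### 1.1 Previous works

**Universality and bounded order.** Maron et al. (2019a) describe the equivariant linear layers. Universality is proved by Maron et al. (2019b) and Keriven and Peyré (2019), and Ravanbakhsh (2020) shows that order $n$ suffices on $n$ nodes. The approximation power of *deep* networks of bounded order is described by Weisfeiler–Leman tests (Azizian and Lelarge, 2021; Geerts and Reutter, 2022). Pacini et al. (2025) show that separation power does not determine what *shallow* networks approximate. Their work is the closest to Section 3.

**Size generalization.** Message-passing networks that fit small graphs may fail on large ones (Yehudai et al., 2021). On the positive side, a finite size determines an equivariant linear layer (Levin and Díaz, 2024) or an invariant polynomial of bounded degree (Díaz et al., 2025). Ahuja and Mansouri (2024) prove exact length generalization for structured models on sets and sequences. Approximate guarantees under regularity assumptions are given by Levin et al. (2025), Levin and Chandrasekaran (2026), and Tahmasebi and Weber (2026). We know of no earlier threshold for higher-order networks of unbounded width.

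**Tools.** Our notion of degree is modelled on the one used for slices of the hypercube (Filmus, 2016). The map $\omega\star G$ below is the binning map of Levin and Chandrasekaran (2026). We also use uncrossing, Möbius inversion over partitions (see Lovász, 2012), and Bernstein's probabilistic proof of the Weierstrass theorem.

### 1.2 Notations and definitions

**Graphs.** Fix an input order $d\ge1$ and an output order $\ell\ge0$, and put
$$D=\max(d,\ell,2).$$
A graph on a finite non-empty set $V$ is a tensor $G\in\mathbb R^{V^d}$, and $|G|=|V|$. For any map $\omega:V\to W$, define
$$(\omega\star G)_{\mathbf j}=\sum_{\omega(\mathbf i)=\mathbf j}G_{\mathbf i}.$$
For a bijection, this relabels the nodes. We write $G^{+i}$ for $G$ with $i$ isolated nodes added.

A function $f$ with $f(G)\in\mathbb R^{V^\ell}$ is *equivariant* if it commutes with relabelling. The case $\ell=0$ is invariance. We call an output index $\mathbf v\in V^\ell$ a *root*. With $\|\cdot\|_1$ the entrywise norm, set
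$$\|f\|_{n,R}=\sup\{\|f(G)\|_\infty:\ |G|\le n,\ \|G\|_1\le R\}.$$

**Networks.** The *pattern* $\operatorname{pat}(\mathbf i)$ of a tuple records its length and which of its entries are equal. As in Keriven and Peyré (2019), a network is a finite sum
$$f(G)=\sum_s H_s\big[\rho(F_s[G]+B_s)\big]+b,\tag{1}$$
where $F_s:\mathbb R^{V^d}\to\mathbb R^{V^{k_s}}$ and $H_s:\mathbb R^{V^{k_s}}\to\mathbb R^{V^\ell}$ are linear. Each coefficient of $F_s$, $H_s$ and $B_s$ depends only on the joint pattern of its indices, and not on $V$. The non-linearity $\rho$ is continuous. The network has *order $k$* if $0\le k_s\le k$ for all $s$.

**Local functions.** Let $I$ be a tuple of distinct nodes, possibly empty. The *view* of $G$ from $I$ is the vector, indexed by patterns,
$$(\pi_IG)_p=\sum_{\mathbf e\in V^d:\ \operatorname{pat}(I,\mathbf e)=p}G_{\mathbf e}.$$
For $d=2$, it amounts to the submatrix on $I$, the row and column sums at $I$, the trace and the total weight. The view from a subtuple of $I$ is a linear function of $\pi_IG$.

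We call $f$ *$k$-local* if there are continuous functions $\phi_p$, independent of $V$, such that
$$f(G)_{\mathbf v}=\sum_{|I|\le k}\phi_{\operatorname{pat}(I,\mathbf v)}(\pi_IG).\tag{2}$$

**Lemma 1.**

(i) *Networks of order $k$ are $k$-local. If $\rho$ is not a polynomial, they are dense among the $k$-local functions for each seminorm $\|\cdot\|_{n,R}$.*

(ii) *If $f$ is $k$-local, then $|G|\,f(G)$ is $(k+1)$-local. Moreover, $f(G^{+i})_{\mathbf v}=\sum_{r=0}^k\binom ir f_r(G)_{\mathbf v}$ for some $(k-r)$-local functions $f_r$.*

Let $\overline{\mathcal N}_k$ be the closure of the $k$-local functions for these seminorms. It contains every network of order $k$, and it is the closure of these networks for any fixed non-polynomial $\rho$. In the theorems we assume $k\ge1$. The lemmas also allow $k=0$.

## 2 The case of two networks

We first compare two networks of order $k$, or limits of such networks.

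**Theorem 1.** *Let $N=\max(2k+1,\,k+D)$. There is a constant $C$, depending only on $k,d,\ell$, such that for all $f,g\in\overline{\mathcal N}_k$, $n\ge1$ and $R>0$,*
$$\|f-g\|_{n,R}\le C\,n^k\,\|f-g\|_{N,R}.\tag{3}$$
*If $N$ is replaced by $N'=k(D+1)+D$, one can take $C=2^k$.*

*The exponent $k$ cannot be lowered. Moreover, some non-zero $f\in\overline{\mathcal N}_k$ vanishes on all graphs with fewer than $N$ nodes.*

For ordinary graphs with scalar, node or edge outputs, $N=2k+1$. By density, the last statement shows that (3) fails with $N-1$ in place of $N$ for the networks themselves, for every non-polynomial $\rho$.

**Comparison with (Díaz et al., 2025) and (Levin and Chandrasekaran, 2026).** In the first work, graph polynomials of degree $m$ stabilize at $2m$ nodes. This gives no bound here, since $\overline{\mathcal N}_1$ already contains polynomials of every degree.

On $\ell_1$ balls, the second work bounds the error at all sizes by the error at size $m$ plus $O(L/\sqrt m)$, where $L$ is a Lipschitz constant for a sampling metric. That result covers deep models. Inequality (3) is restricted to one hidden layer and has a factor $n^k$, but it has no additive term and needs no bound on the parameters.

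**On the hypotheses.**

- *One hidden layer is needed.* Two ReLU layers of order one compute $\max(0,|G|-m)$ for any $m$.
- *The small graphs must be weighted.* The network $\max(0,\sum_{\mathbf e}G_{\mathbf e}-m^d)$ vanishes on all $0/1$ graphs with at most $m$ nodes. However, our proof preserves non-negativity, symmetry and integrality, so (3) also holds within each of these classes.
- *The layers are sums, as in (1).* If they are rescaled with the size, a fixed-size statement remains. By Lemma 1(ii), $G\mapsto f(G^{+(n-|G|)})$ agrees with a $k$-local function for $|G|\le n$. So a network on $n$ nodes is controlled, as in (3), by the graphs with at most $N$ non-isolated nodes.

### 2.1 Sketch of proof of Theorem 1: taking a graph apart

For $d=k=1$, the mechanism is that of Cauchy's functional equation. If $f(x)=\sum_i\phi(x_i,\sum_jx_j)$ and $z=x_3+\dots+x_n$, then
$$f(x_1,\dots,x_n)-f(x_1+x_2,x_3,\dots,x_n)=f(x_1,x_2,z)-f(x_1+x_2,z),$$
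so three nodes suffice. For graphs, merging adjacent nodes creates a loop. This changes the trace, which every neuron sees, so in a complete graph no pair can be merged. We therefore move the edges one at a time.

**Kits and placements.** A *kit* is a finite set $X$ of *pins*, partitioned into *pieces*. A *placement* in $V$ is a map $\omega:X\to V$ that is injective on each piece. We denote the set of placements by $\Omega(V)$. The *fibre* over a node $a$ is $\omega^{-1}(a)$, and $a$ is *empty* if its fibre is empty.

A *move* $M$ at a pair $\{a,b\}$ is specified by a set of pieces. It applies the transposition $(a\,b)$ to the positions of their pins. Only the fibres over $a$ and $b$ change, and moves at disjoint pairs commute. Any two placements are joined by a sequence of moves.

**Degree and type.** For $c:\Omega(V)\to\mathbb R$, write $\nabla_Mc=c\circ M-c$.

- $c$ has *degree $\le k$* if it is a sum of functions, each depending on the fibres over at most $k$ nodes.
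- $c$ has *type $\le k$* if $\nabla_{M_1}\cdots\nabla_{M_{k+1}}c=0$ for all moves at $k+1$ disjoint pairs.

Degree $\le k$ implies type $\le k$, because $k$ nodes cannot meet all the pairs.

To *freeze* $W\subset V$ is to fix the fibres over $W$, and to regard $c$ as a function of the placement of the remaining pins in $V\setminus W$. Freezing increases neither degree nor type.

**Weighted kits.** A *weighted kit* has pieces of at most $D$ pins, and carries a graph $K$ on $X$ and a root $\mathbf r\in X^\ell$. The root must lie within one piece, and so must the index of each non-zero entry of $K$.

Every rooted graph $(G,\mathbf v)$ equals $(\omega\star K,\omega(\mathbf r))$ for a surjective placement of the following weighted kit, its *disassembly*. Take one piece for the root, if $\ell\geq 1$. Take one more for each set $S$ of nodes that is a singleton or the set of indices of a non-zero entry. This piece is a copy of $S$, and carries the entries of $G$ whose set of indices is exactly $S$. Every placement of the disassembly gives a graph of norm at most $\|G\|_1$.

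**Lemma 2.** *Let $f\in\overline{\mathcal N}_k$ and fix a weighted kit. Regard $\omega\star K$ as a graph on $\omega(X)$. Then $c_f(\omega)=f(\omega\star K)_{\omega(\mathbf r)}$ has degree $\le k$.*

**The vanishing lemma.** The next statement is the main step, and its two hypotheses give the two terms of $N$. The number of pieces is arbitrary.

**Lemma 3.** *Suppose that $|V|=n\ge2k+2$ and that every piece has at most $n-k-1$ pins. If $c$ has type $\le k$ and vanishes at every placement with an empty node, then $c=0$.*

The growth in $n$ comes from a separate telescoping argument.

**Lemma 4.** *Suppose that pieces have at most $D$ pins, that $|V|\le n$ with $n\geq1$, and that $c$ has degree $\le k$. If $|c|\le\beta$ at all placements with at most $k(D+1)+D$ non-empty nodes, then $|c|\le(2n)^k\beta$ everywhere.*

**End of the proof.** By linearity, take $g=0$. Lemmas 2 and 4, applied to disassemblies, give
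$$\|f\|_{n,R}\le(2n)^k\|f\|_{N',R}.$$

Now let $N<m\le N'$, and consider the disassembly of a rooted graph on $[m]$. By Lemma 3, the maximum of $|c|$ over non-surjective placements is a norm on the finite-dimensional space of functions of type $\le k$. It is therefore equivalent to $\max|c|$. Only finitely many underlying unweighted kits occur, so
$$\|f\|_{m,R}\le C_m\|f\|_{m-1,R},$$
with $C_m$ depending only on $m,k,d,\ell$. Chaining these inequalities proves (3). Optimality is proved in Appendix A.5.

## 3 The case of an arbitrary target

We now determine which functions are limits of networks of order $k$. In this section $\rho$ is not a polynomial. For commuting transpositions $\tau_t$, write $\tau_S=\prod_{t\in S}\tau_t$.

**Theorem 2 (one size).** *Let $n\ge2k+D$, and let $f:\mathbb R^{n^d}\to\mathbb R^{n^\ell}$ be continuous and equivariant. Then $f$ is a limit of networks of order $k$, uniformly on compact sets, if and only if*
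$$\sum_{T\subset[k+1]}(-1)^{|T|}\,f\Big(\sum_{S\subset[k+1]}\tau_{S\cap T}\star G_S\Big)=0\tag{4}$$
*for all disjoint transpositions $\tau_1,\dots,\tau_{k+1}$ and all families of tensors $(G_S)_{S\subset[k+1]}$.*

For $d,\ell\le2$, the theorem covers every size at which $k+1$ disjoint transpositions exist.

Over all sizes, the criterion can be stated with contractions. Two nodes of a rooted graph are *adjacent* if they both occur in the root, or both occur in the index of one non-zero entry.

**Theorem 3 (all sizes).** *A continuous equivariant function $f$, defined on all graphs, belongs to $\overline{\mathcal N}_k$ if and only if the following hold for every rooted graph $(G,\mathbf v)$.*

(a) *$f(G^{+i})_{\mathbf v}$ is a polynomial in $i\ge0$.*

(b) *Given $k+1$ disjoint pairs, each made of two non-adjacent nodes, let $q_T$ be the quotient map that contracts the pairs indexed by $T$. Then*
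$$\sum_{T\subset[k+1]}(-1)^{|T|}f(q_T\star G)_{q_T(\mathbf v)}=0.\tag{5}$$

**Comparison with (Pacini et al., 2025).** At a fixed size, they show that an invariant function is approximable exactly when it is annihilated by $P(\partial)$ for every polynomial $P$ vanishing on a certain union of subspaces. Their result holds for any finite group, and they point out that finding these polynomials is difficult.

For $d=1$, the union consists of the vectors with $n-k$ equal coordinates, whose ideal was determined by Li and Li (1981). So the case $d=1$, $\ell=0$ of Theorem 2 can be deduced from known results. We know of no such description for $d\ge2$. Already for vector-valued variables, the related Specht ideals need not be radical (Escofet et al., 2026). Theorems 2 and 3 give explicit conditions for all input and output orders.

### 3.1 Sketch of proof of Theorems 2 and 3: from type to degree

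Conditions (4) and (5) say that certain differences vanish on every kit. We must deduce a bound on the degree, and then return from kits to networks.

**Partitions.** A partition of $X$ is *admissible* if no block contains two pins of one piece. A function on placements is *symmetric* if it depends only on the partition of $X$ into non-empty fibres.

Consider an admissible partition and $k+1$ disjoint pairs of its blocks, each of which can be merged admissibly. A function satisfies the *merging identity* if its alternating sum over the $2^{k+1}$ resulting partitions always vanishes. Merging the fibres over $a$ and $b$ is a move, namely the one specified by the pieces that occupy $b$. So when $|V|\ge|X|$, symmetric functions of type $\le k$ satisfy this identity.

**Lemma 5.** *A function on all admissible partitions that satisfies the merging identity for $k+1$ pairs has degree $\le k$ on every $\Omega(V)$.*

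At a fixed size, only the partitions with at most $n$ blocks are available. We show that the function extends to all the others, which gives the following.

**Lemma 6.** *Suppose that pieces have at most $D$ pins and that $n\ge2k+D$. Then every symmetric function of type $\le k$ on $\Omega([n])$ has degree $\le k$.*

**Back to networks.** The last step places many light pieces at random.

**Lemma 7.** *Let $n\ge D$, and let $f$ be continuous and equivariant on $\mathbb R^{n^d}$. Suppose that for every weighted kit, $\omega\mapsto f(\omega\star K)_{\omega(\mathbf r)}$ agrees on the surjective placements in $[n]$ with a function of degree $\le k$. Then $f$ is a limit of $k$-local functions, uniformly on compact sets.*

The two theorems are deduced from these lemmas in Appendices B.4 and B.5.

## 4 Illustration: homomorphism counts

Take $d=2$ and $\ell=0$. Let $H$ be a simple graph without isolated vertices. Orient its edges arbitrarily, and put
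$$\hom(H,G)=\sum_{\varphi:V(H)\to V}\ \prod_{uv\in E(H)}G_{\varphi(u)\varphi(v)}.$$

**Corollary 4.** *The function $\hom(H,\cdot)$ belongs to $\overline{\mathcal N}_k$ if and only if $H$ has at most $k$ vertices of degree at least $2$. Otherwise, every network of order $k$ makes an error of at least $2^{-(k+1)}$ on some simple graph with at most $|V(H)|+k+1$ nodes.*

For instance, $m\ge2$ rounds of message passing compute $\mathbf 1^\top G^m\mathbf 1$, while one hidden layer needs order exactly $m-1$.

*Proof.* Summing over the image of a leaf gives a row or column sum, and an isolated edge gives the total weight. If at most $k$ other vertices remain, $\hom(H,\cdot)$ is therefore $k$-local.

Otherwise, split $k+1$ vertices of degree at least $2$ into two nodes each, so that both nodes keep an edge. Let $G$ be the adjacency matrix of the resulting graph. All the contractions $q_T\star G$ are simple graphs.

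The number $\hom(H,q_T\star G)$ counts the assignments of an arc of $G$ to each edge of $H$ such that $q_T$ identifies the ends coming from the same vertex of $H$. A given assignment is valid either for no $T$, or exactly for the supersets of some set $T_0$. Hence
$$\sum_T(-1)^{k+1-|T|}\hom(H,q_T\star G)$$
counts the assignments with $T_0=[k+1]$. Sending each edge to its own copy is one of them, so the sum is at least $1$. For a network, the same sum of $2^{k+1}$ terms is zero by (5). ∎

## 5 Conclusion

A shallow GNN of order $k$ is determined by the graphs with at most $\max(2k+1,k+d,k+\ell)$ nodes, and the limits of such networks are described by $(k+1)$-fold differences. Three questions remain open. We have no good bound on $C$ at the optimal size $N$. Theorem 2 does not cover $n<2k+D$. Finally, our comparison across sizes does not apply to layers that average instead of summing.

## A Proofs for Theorem 1

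### A.1 Proof of Lemma 1

(i) A hidden index is specified by its pattern and by the tuple $I$ of its distinct entries. Its pre-activation is an affine function of $\pi_IG$, and its output weight is a function of $\operatorname{pat}(I,\mathbf v)$. This gives (2).

Conversely, for any pattern $p$, one channel of order $|I|$ computes
$$\sum_{I:\ \operatorname{pat}(I,\mathbf v)=p}a\,\rho(\langle w,\pi_IG\rangle+b).$$
For continuous non-polynomial $\rho$, the functions $\rho(\langle w,\cdot\rangle+b)$ span a dense subspace of the continuous functions on any compact set (Leshno et al., 1993). Apply this to each $\phi_p$. It suffices because $\|\pi_IG\|_1\le R$, and (2) has boundedly many terms when $|G|\le n$.

(ii) A tuple $I$ has $|G|-|I|$ extensions by one node, and the view from each extension determines $\pi_IG$. Writing $|G|=|I|+(|G|-|I|)$ in (2) proves the first claim.

For the second, group the tuples of $G^{+i}$ by the $r$ positions that hold new nodes and by the subtuple $I'$ of old nodes. Each group has $r!\binom ir$ members. Their common view is a linear function of $\pi_{I'}G$, and their pattern with $\mathbf v$ is determined by $\operatorname{pat}(I',\mathbf v)$. ∎

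### A.2 Proof of Lemma 2

Functions of degree $\le k$ form a finite-dimensional, hence closed, space. So we may assume that $f$ is $k$-local.

Let $I$ be a tuple of distinct nodes of $V$. The fibres over $I$ determine whether $I$ lies in $\omega(X)$. They also determine $\operatorname{pat}(I,\omega(\mathbf x))$ for every tuple $\mathbf x$ of pins of one piece, because $\omega$ is injective on that piece. Hence they determine $\pi_I(\omega\star K)$ and $\operatorname{pat}(I,\omega(\mathbf r))$, and thus the term of $I$ in (2). ∎

### A.3 Proof of Lemma 3

We use induction on $k$, over all kits. For $k=0$, the function $c$ is constant and some placement has an empty node, so $c=0$.

Let $k\ge1$. Add dummy pins, ignored by $c$, until every piece has exactly $n-k-1$ pins. The hypotheses are preserved, and every old placement extends. Each piece now avoids exactly $k+1$ nodes. For a placement, let $E_a$ be the set of pieces that occupy $a$. Call $a$ *full* if $E_a$ contains all the pieces.

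**Step 1. If every piece occupies $a$ or $b$, a move $M$ at $\{a,b\}$ does not change $c$.** Freeze $\{a,b\}$. Then $\nabla_Mc$ has type $\le k-1$ on $n-2\ge2k$ nodes, and it vanishes when one of them is empty. Each piece has at most $n-k-2=(n-2)-(k-1)-1$ pins left. By induction, the frozen function is zero.

**Step 2. $c$ vanishes at every placement with a full node $b$.** Fix $a\ne b$. Suppose a piece occupies $a$, and let $u$ be a node that it avoids. Move its pin at $b$ to $u$, and then its pin at $a$ to $b$. Step 1 applies to both moves. Afterwards $b$ is full again, and $a$ has lost a pin. Repeating this empties $a$ without changing $c$.

**Step 3. Uncrossing.** Suppose $c\ne0$. Among the placements with $c(\omega)\ne0$, choose one that maximizes $\sum_a|E_a|^2$. It has no empty node and no full node. Let $\Lambda$ be the graph on $V$ that joins $a$ and $b$ when neither of $E_a,E_b$ contains the other.

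For an edge $ab$ of $\Lambda$, the move specified by $E_b\setminus E_a$ replaces $(E_a,E_b)$ by $(E_a\cup E_b,E_a\cap E_b)$. This strictly increases the sum of squares. If $\Lambda$ had $k+1$ disjoint edges, then $c$ would vanish after every non-empty subset of the corresponding moves. Since $c$ has type $\le k$, this would force $c(\omega)=0$. So the matching number of $\Lambda$ is at most $k$.

**Step 4. Contradiction.** By the Tutte–Berge formula (Berge, 1958), the matching number is the minimum over $U\subset V$ of $|U|+\sum_j\lfloor|C_j|/2\rfloor$, where $C_1,\dots,C_q$ are the components of $\Lambda-U$. For a minimizing $U$ we get $n\le|U|+2(k-|U|)+q$, and so
$$q\ge|U|+2.$$

Partially order $V$ by inclusion of the sets $E_a$, breaking ties between equal sets by a fixed order on $V$. The incomparability graph of this order is $\Lambda$. An element comparable with two incomparable elements lies on the same side of both. Hence all comparisons between two given components go in the same direction. We can therefore number the components so that $E_a\subset E_b$ whenever $a\in C_i$, $b\in C_j$ and $i<j$.

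Take $a\in C_1$. Some piece occupies $a$, and hence all of $C_2,\dots,C_q$. The nodes it avoids lie in $(U\cup C_1)\setminus\{a\}$, so
$$k+1\le|U|+|C_1|-1.$$
Take $b\in C_q$. Some piece avoids $b$, and hence all of $C_1,\dots,C_{q-1}$. So
$$k+1\ge|C_1|+q-1\ge|U|+|C_1|+1.$$
These two inequalities are incompatible. ∎

### A.4 Proof of Lemma 4

For $k=0$, the function $c$ is constant and some placement uses at most $D$ nodes.

Let $k\ge1$, and let $\omega$ use more than $D$ nodes. Choose a set $B$ of $D+1$ non-empty nodes. Rearrange the pins lying on $B$ so that they use at most $D$ of its nodes, and call the result $\omega'$.

Freeze $B$ once as in $\omega$ and once as in $\omega'$, and subtract the two functions. The summands of $c$ that involve no node of $B$ cancel, so the difference has degree $\le k-1$. It is bounded by $2\beta$ when the remaining pins use at most $(k-1)(D+1)+D$ nodes. By induction,
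$$|c(\omega)-c(\omega')|\le2(2n)^{k-1}\beta.$$
After at most $n-1$ such steps, at most $D$ nodes are in use. Hence $|c(\omega)|\le\beta+2(n-1)(2n)^{k-1}\beta\le(2n)^k\beta$. ∎

### A.5 Optimality in Theorem 1

Scalar functions below are copied to every root. The function $|G|^k$ is $k$-local, so the exponent cannot be lowered.

Suppose $N=2k+1$. Put $x_i=G_{i,\dots,i}$, and let $f$ be the elementary symmetric polynomial of degree $2k+1$ in the $x_i$. It is non-zero and vanishes when $|G|\le2k$. By Newton's identities, it is a fixed polynomial in the power sums $p_j=\sum_ix_i^j$. Each of its monomials has at most $k$ factors $p_j$ with $j\ge2$. Their product is a sum over tuples of at most $k$ nodes, and $p_1$ is a function of every view. So $f$ is $k$-local.

Otherwise $N=k+D$ with $D>2$, so $D=d$ or $D=\ell$. In the first case, let $u(G)$ be the sum of the entries whose indices are all distinct. In the second, let $u(G)_{\mathbf v}$ be the indicator that the entries of $\mathbf v$ are distinct. Then $u$ is $0$-local and vanishes when $|G|<D$. By Lemma 1(ii),
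$$f(G)=u(G)\prod_{j=0}^{k-1}(|G|-D-j)$$
is $k$-local. It is non-zero and vanishes when $|G|<k+D$. ∎

## B Proofs for Theorems 2 and 3

### B.1 Proof of Lemma 5

Write $\mu\le\lambda$ if $\mu$ refines $\lambda$. Call an admissible partition *simple* if at most $k$ of its blocks have more than one pin. By Möbius inversion on the simple partitions, there are numbers $\alpha(\mu)$ such that
$$\bar c(\lambda)=\sum_{\mu\le\lambda,\ \mu\text{ simple}}\alpha(\mu)$$
agrees with $c$ on simple partitions.

The indicator that $\mu$ refines the fibres of $\omega$ is
$$\prod_{Y\in\mu,\ |Y|\ge2}\ \sum_{a\in V}\mathbf 1[Y\subset\omega^{-1}(a)].$$
So $\bar c$ has degree $\le k$ on every $\Omega(V)$, and therefore satisfies the merging identity.

If $\lambda$ is not simple, split $k+1$ of its blocks in two. The merging identity then expresses $(c-\bar c)(\lambda)$ through strictly finer partitions. By induction, $c=\bar c$. ∎

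### B.2 Proof of Lemma 6

We show that $c$ extends to a symmetric function of type $\le k$ on $\Omega([n+1])$. Iterating until there are at least $|X|$ nodes, and applying Lemma 5, then proves the lemma.

The extension is built by induction on $k$, over all kits. For $k=0$, the function $c$ is constant. Let $k\ge1$ and $V=[n+1]$. By symmetry, $c$ is already defined at every placement in $V$ that has an empty node.

**Step 1. Increments.** Let $M$ be a move at a pair $P$, and freeze $P$. If one further node is kept empty, $\nabla_Mc$ is defined. It is symmetric and has type $\le k-1$ on $n-2\ge2(k-1)+D$ nodes. By induction, it extends to a symmetric function of type $\le k-1$ on all $n-1$ nodes outside $P$. The extension is unique by Lemma 3, since $n-1\ge\max(2k,k+D)$.

Doing this for every choice of fibres over $P$ defines a function $\theta_M$ on $\Omega(V)$. It equals $\nabla_Mc$ whenever a node outside $P$ is empty. Uniqueness gives three properties:

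- $\theta_M(M\omega)=-\theta_M(\omega)$;
- $\theta_M(\omega)=0$ if $M\omega=\omega$;
- $\theta_M(\omega)$ is unchanged if pieces with no pin on $P$ are removed from $M$.

The *circulation* of a closed walk of moves is the sum of the increments $\theta$ along it. We show that all circulations vanish.

**Step 2. Walks on few nodes.** Consider a closed walk whose moves are at pairs inside a set $Q$, and freeze $Q$. The same moves form a closed walk for every placement of the remaining pins. Its circulation $h$ has type $\le k-1$, and it telescopes to zero when a node outside $Q$ is empty.

*(i) The square formed by moves $M,M'$ at disjoint pairs.* Here $|Q|=4$ and $h=\nabla_M\theta_{M'}-\nabla_{M'}\theta_M$. This is zero if $k=1$. If $k\ge2$, it has type $\le k-2$, and it vanishes by Lemma 3 because $n-3\ge\max(2k-2,k-1+D)$.

*(ii) A walk with $|Q|=3$.* Since $n-2\ge2k$, Lemma 3 gives $h=0$ provided that
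$$\text{every piece has at most } n-2-k \text{ pins outside } Q.\tag{6}$$
This condition is automatic unless $k=1$ and $n=D+2$.

In that remaining case, the bound in (6) is $D-1$. Also, $h$ has type $0$, so it does not depend on the placement outside $Q$. Fix $a\in Q$ and $x\notin Q$. We may assume that every piece with a pin outside $Q$ has one at $x$.

Let $M'$ be the move at $\{a,x\}$ specified by the pieces with no pin on $Q$. Remove these pieces from the moves of the walk, so that $M'$ commutes with all of them. The image of the walk under $M'$ is a closed walk in which every piece meets $Q$. It satisfies (6), so its circulation is zero.

The circulations of the two walks differ by the sum of those of the squares formed by $M'$ and each step of the original walk. Let the step be at $P\subset Q$. If $a\notin P$, case (i) applies. If $a\in P$, the square lives on the triple $P\cup\{x\}$, and it satisfies (6) for that triple. Indeed, a piece either has a pin at $x$, or lies within $Q$ and has at most $1\le D-1$ pins outside $P$. So $h=0$ in this case too.

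**Step 3. All closed walks.** Let $\Sigma$ be the product, over the pieces, of copies of the symmetric group of $V$. It is generated by the moves. The relations supported on three nodes, together with the commutation of moves at disjoint pairs, give a presentation of $\Sigma$. Indeed, they express each move through adjacent transpositions acting on single pieces, and they include the Coxeter relations among these. By Step 2, a word that is trivial in $\Sigma$ has zero circulation at every placement.

The stabilizer of a placement $\omega$ is generated by moves that fix $\omega$, namely the transpositions, on one piece, of two nodes that it avoids. These have zero increment. Appending such moves turns any closed walk at $\omega$ into a trivial word. So every circulation vanishes.

**Step 4. Integration.** It follows that there is a function $\tilde c$ on $\Omega(V)$ with $\nabla_M\tilde c=\theta_M$ for all $M$. It has type $\le k$ by Step 1.

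For each node $v$, the difference $\tilde c-c$ is constant on the placements that leave $v$ empty. Any two of these sets intersect, since $n-1\ge D$. After subtracting a constant, $\tilde c$ therefore extends $c$.

Finally, let $\sigma$ be a permutation of $V$. The function $\tilde c(\sigma\circ\omega)-\tilde c(\omega)$ has type $\le k$ and vanishes when a node is empty. It is zero by Lemma 3, so $\tilde c$ is symmetric. ∎

### B.3 Proof of Lemma 7

Fix $R>0$, a root $\mathbf v$ and an integer $m$. For $\|G\|_1\le R$, let $\tilde G=G+(R+1)\mathbf 1$, where $\mathbf 1$ is the all-ones tensor. The entries of $\tilde G$ are at least $1$. For each pattern $p$ of $d$-tuples, let $s_p$ be the sum of the entries of $\tilde G$ with that pattern.

Start from the disassembly of $(-(R+1)\mathbf 1,\mathbf v)$. For each $p$, add $m$ pieces. Each carries a single entry, of pattern $p$ and weight $s_p/m$, and consists of the pins in the index of that entry. Only the weights of this kit depend on $G$.

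Leave the pieces of the disassembly in their original positions, so that the placement is surjective. Place each new piece independently, so that its entry lands on the index $\mathbf e$ of pattern $p$ with probability $\tilde G_{\mathbf e}/s_p$. Then $\omega\star K$ has mean $G$. It is bounded, and its entries have variance $O(1/m)$, uniformly in $G$. By uniform continuity,
$$\mathbb E\,f(\omega\star K)_{\mathbf v}\longrightarrow f(G)_{\mathbf v}\qquad(m\to\infty),$$
uniformly for $\|G\|_1\le R$.

By hypothesis, $f(\omega\star K)_{\omega(\mathbf r)}=\sum_{|I|\le k}c_I(\omega)$ on surjective placements, where $c_I$ depends only on the fibres over $I$. Choose this decomposition by a fixed linear right inverse of the summation map. The values of $c_I$ are then continuous in $(s_p)$.

The pins that a new piece puts on the nodes of $I$ are determined by $\operatorname{pat}(I,\mathbf e)$. This equals a given pattern $q$ extending $p$ with probability $(\pi_I\tilde G)_q/s_p$. Both $\pi_I\tilde G$ and $(s_p)$ are affine functions of $\pi_IG$. Hence
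$$\mathbb E\,c_I(\omega)=\phi_{I,\mathbf v}(\pi_IG),$$
where $\phi_{I,\mathbf v}$ is continuous on a compact set. Extend it continuously to the whole space.

For every permutation $\sigma$, we have $f(G)_{\mathbf v}=f(\sigma\star G)_{\sigma(\mathbf v)}$ and $\pi_{\sigma(I)}(\sigma\star G)=\pi_IG$. So we may replace $\phi_{I,\mathbf v}$ by the average of $\phi_{\sigma(I),\sigma(\mathbf v)}$ over $\sigma$, without increasing the maximal error. This average depends only on $\operatorname{pat}(I,\mathbf v)$, which gives the form (2). ∎

### B.4 Proof of Theorem 2

**Necessity.** If $|I|\le k$, some $\tau_t$ fixes $I$ pointwise. Then $\pi_I(\tau_t\star G')=\pi_IG'$ for every $G'$. So the term of $I$ in (2) does not depend on whether $t\in T$, and it cancels in (4). The identity passes to limits.

**Sufficiency.** Fix a weighted kit. Put $c(\omega)=f(\omega\star K)_{\omega(\mathbf r)}$, where $\omega\star K$ is now a graph on all of $[n]$. This function is symmetric.

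Take a placement $\omega$ and moves $M_1,\dots,M_{k+1}$ with disjoint transpositions $\tau_t$. Label each piece by the set of those $t$ for which it belongs to the set specifying $M_t$. Let $G_S$ be the contribution to $\omega\star K$ of the pieces labelled $S$. Let $S_0$ be the label of the piece containing the root, with $S_0=\emptyset$ if $\ell=0$.

After the moves indexed by $T$, the value of $c$ is
$$f\Big(\sum_S\tau_{S\cap T}\star G_S\Big)_{\tau_{S_0\cap T}(\omega(\mathbf r))}=f\Big(\sum_S\tau_{(S\triangle S_0)\cap T}\star G_S\Big)_{\omega(\mathbf r)},$$
by equivariance. So (4), applied to the family $(G_{S\triangle S_0})_S$, shows that $c$ has type $\le k$. Lemmas 6, 7 and 1(i) conclude the proof. ∎

### B.5 Proof of Theorem 3

**Necessity.** Condition (a) follows from Lemma 1(ii), since polynomials of degree at most $k$ are closed under pointwise limits. In the disassembly of $(G,\mathbf v)$, non-adjacent nodes share no piece. So (5) is the merging identity for $c_f$, which holds by Lemma 2.

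**Sufficiency.** Define $(\Delta f)(G)_{\mathbf v}=f(G^{+1})_{\mathbf v}-f(G)_{\mathbf v}$. We claim that $\Delta^jf$ satisfies (5) with $k+1-j$ pairs, for $0\le j\le k+1$.

Take $k+1-j$ such pairs in $G$. For $i\ge j$, apply (b) to $G^{+(i+j)}$, using $j$ further pairs of added nodes. This gives the claimed identity for $G^{+i}$. By (a), its left side is a polynomial in $i$, so it also vanishes at $i=0$. This proves the claim. In particular, $\Delta^{k+1}f=0$.

Now let $j\le k$ and take a weighted kit. Evaluating $\Delta^jf$ on the quotients of $(K,\mathbf r)$ gives a function on admissible partitions. Blocks that can be merged admissibly are non-adjacent in the quotient. So this function satisfies the merging identity for $k-j+1$ pairs.

Fix $m\ge D$, $R>0$ and $\varepsilon>0$. By Lemmas 5 and 7, there is a $(k-j)$-local function $g_j$ within $\varepsilon$ of $\Delta^jf$ on the graphs with exactly $m$ nodes and norm at most $R$.

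For $n=|G|\le m$, Newton's interpolation formula gives
$$f(G)_{\mathbf v}=\sum_{j=0}^k\binom{n-m}{j}(\Delta^jf)\big(G^{+(m-n)}\big)_{\mathbf v}.$$
Replacing each $\Delta^jf$ by $g_j$ changes the right side by at most $\varepsilon$ times a constant depending on $m$ and $k$. By Lemma 1(ii), the result equals
$$\sum_{j+r\le k}\binom{|G|-m}{j}\binom{m-|G|}{r}g_{j,r}(G)_{\mathbf v},$$
where $g_{j,r}$ is $(k-j-r)$-local. Its coefficient is a polynomial of degree $j+r$ in $|G|$, so the sum is $k$-local, again by Lemma 1(ii). Since $m$, $R$ and $\varepsilon$ are arbitrary, $f\in\overline{\mathcal N}_k$. ∎
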